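# UNIFORM SUPERLINEAR CONVERGENCE OF A TRUST REGION METHOD FOR TAME NONSMOOTH EQUATIONS UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

## Abstract

Superlinear convergence means that only finitely many iterations are slow. We give a trust region algorithm for nonsmooth systems $F(x)=0$ in which the number of slow iterations is bounded uniformly over every family of systems definable in an o-minimal structure. The hypothesis is that $F$ is Lipschitz and satisfies an error bound, with fixed constants, on a suitable ball around the starting point. The residual is then reduced by a factor $\delta$ within $O(\log\log(1/\delta))$ evaluations if the structure is polynomially bounded, and within $O(\log(1/\delta)/\log\log(1/\delta))$ evaluations in general. Both orders are sharp for the algorithm. Solutions need not be isolated and generalised Jacobians may be singular. With a smoothing safeguard, the algorithm also retains the superlinear and quadratic convergence of Yang's method under Yang's hypotheses.

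## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz continuous. We are concerned with the work needed to solve

$$F(x)=0.\tag{1.1}$$

For $m=n$, Qi and Sun [13] proved local superlinear convergence of Newton's method at a semismooth solution with nonsingular generalised Jacobians. Chen, Qi and Sun [7] globalised the method by smoothing. Yang [17] gave a trust region version and proved global and superlinear convergence under a bounded level set, nonsingular smoothed and generalised Jacobians, Jacobian consistency and semismoothness. A later smoothing trust region method is given in [6].

Nonsingularity has been replaced by an error bound for smooth systems [16, 18] and, under additional approximation conditions, for nonsmooth systems [11]. Recent semismooth Newton methods for minimisation combine global sublinear or linear bounds with asymptotic superlinear convergence [1, 2]. Bolte, Daniilidis and Lewis [3] showed that locally Lipschitz *tame* maps, including all those definable in an o-minimal structure, are semismooth.

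These superlinear rates depend on how fast the linearisation error decays at the solution, and that decay is not uniform even in very simple families. For $F(x)=x+\max\{0,x-a\}$ with $a>0$, the relative linearisation error at distance $2a$ from the solution is $1/2$, however small $a$ is.

The closest result known to us is due to Charisopoulos and Davis [4, Theorem 2.4]. They obtain a $\log\log(1/\delta)$ evaluation bound from an error bound and a linearisation estimate $C\|y-x\|^{1+\eta}$ valid for all nearby solutions $y$. Their bound contains a term of order $\log C$, and $C\to\infty$ as $a\to0$ in the example. Renegar [14] obtained a coefficient-free $\log\log$ bound for semialgebraic problems, but his algorithm operates on the defining polynomials rather than on values of $F$.

In this paper we strengthen the conclusion of [17, Theorem 4.2]. That theorem says that, for each $t>0$, finitely many iterations satisfy $\|F(x^{k+1})\|>t\|F(x^k)\|$. We bound their number over the whole run. For a definable family with fixed Lipschitz and error bound constants on a suitable ball, it is at most

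$$C\log\log(1/t)\quad\text{in a polynomially bounded structure},\qquad Ct^{-(n+1)}\quad\text{in any o-minimal structure}.$$

One constant $C$ serves for all such members of the family and starting points. No modulus of semismoothness, distance to a kink or nonsingularity condition enters. The result also covers compositions of a definable map with a map whose derivative is Hölder continuous.

The algorithm calls a safeguard a uniformly bounded number of times. Under a quantitative form of the nonsingularity assumption of [17], the safeguard is a smoothing trust region iteration. Under the error bound alone it is a grid search. Its cost is exponential in $n$, which no deterministic method can avoid in that setting.

The main tool is Proposition 2.1, a quantitative version of the theorem of [3]: around any point, a definable map is badly linearised only on a bounded number of short ranges of scales. The idea of counting bad scales is familiar from quantitative differentiation [5] and from the analysis of the central path in [15]. Our trial points are those of [4].

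We write $\|\cdot\|$ for the Euclidean and spectral norms, $B(x,r)$ for a closed ball and $S$ for the solution set of (1.1). The symbol $\log$ denotes the logarithm to base 2.

Section 2 proves the estimate on bad scales. Section 3 states the algorithm and shows that it is well defined. Section 4 contains the convergence theorems and examples of sharpness, and Section 5 concludes.

## 2. Preliminaries

As in [7, 17], let $\partial_CF(x)$ be the set of matrices whose $i$th row lies in the Clarke subdifferential $\partial F_i(x)$. If these matrices have norm at most $L$ on a convex set, then $F$ is $L$-Lipschitz there [8]. For $r>0$ put

$$\omega_F(x,r):=\sup\left\{\frac{\|F(x+h)-F(x)-Vh\|}{r}\ \middle|\ \|h\|=r,\ V\in\partial_CF(x+h)\right\}.$$

If $F$ is semismooth at $x$, then $\omega_F(x,r)\to0$ as $r\downarrow0$. If $F$ is strongly semismooth at $x$, then $\omega_F(x,r)=O(r)$. These facts follow by applying [13] to each component.

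**DEFINITION 2.1.** A *smoothing* of $F$ with constant $\mu>0$ is a map $f(x,\varepsilon)$, continuously differentiable in $x$, such that $\|f(x,\varepsilon)-F(x)\|\le\mu\varepsilon$ for all $x$ and all $\varepsilon>0$. Its Jacobian in $x$ is denoted by $f_x$.

**DEFINITION 2.2.** Let $\Omega$ be an open ball on which all elements of $\partial_CF$ have norm at most $L$, where $L>0$. For $x\in\Omega$ and $\tau\in(0,1/2]$, the set of *bad scales* is

$$E(x,\tau):=\{r>0\mid B(x,r)\subset\Omega,\ \omega_F(x,r)>\tau L\}.$$

Let $N,q\ge1$, and suppose that every $E(x,\tau)$ can be covered by $N$ intervals of the form $[a,\Lambda(\tau)a]$ with $a>0$. We say that $F$ has *polynomial type* $(L,N,q)$ on $\Omega$ if this holds with $\Lambda(\tau)=\tau^{-q}$. It has *exponential type* $(L,N,q)$ if this holds with $\Lambda(\tau)=2^{q/\tau}$.

The positions of the intervals are unrestricted. Bad scales may therefore occur arbitrarily close to zero.

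We refer to [10] for o-minimal structures on the real field. Sets given by first-order formulas in definable data are definable. A structure is *polynomially bounded* if each definable function of one variable is bounded at infinity by a power. The semialgebraic sets and the globally subanalytic sets form such structures. Adjoining the exponential function gives o-minimal structures that are not polynomially bounded.

We use three known facts. The first two are consequences of cell decomposition [10, Section 4]. The third is a local statement proved in [9, Theorem 5.8].

- **(O1)** A definable set-valued map with nonempty values has a definable selection.
- **(O2)** Let finitely many real functions be definable on a set $E\subset\mathbb R^d\times\mathbb R$. There is an $N$ such that each fibre $E_\pi\subset\mathbb R$ is a union of at most $N$ points and open intervals, and on each of these intervals all the functions are $C^1$ and monotone.
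- **(O3)** Let $\psi$ be a definable locally Lipschitz real function and $\gamma$ an absolutely continuous curve. For almost every $r$, we have $(\psi\circ\gamma)'(r)=\langle\xi,\gamma'(r)\rangle$ for all $\xi\in\partial\psi(\gamma(r))$.

A *definable family* will mean a collection of locally Lipschitz maps from open subsets of $\mathbb R^n$ to $\mathbb R^m$ whose graphs are the fibres of one definable set. For example, the locally Lipschitz maps whose graphs are described by a bounded number of polynomials of bounded degree form one semialgebraic family, with the coefficients as parameters.

**PROPOSITION 2.1.** *For each definable family there are $N$ and $q$ with the following property. If $F$ is a member, $\Omega$ is an open ball in its domain and $L$ bounds $\partial_CF$ on $\Omega$, then $F$ has exponential type $(L,N,q)$ on $\Omega$. If the structure is polynomially bounded, the same holds with polynomial type.*

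PROOF. Let $\pi$ collect the parameter of $F$, the centre and radius of $\Omega$, and $L$, $x$ and $\tau$. Write $E_\pi=E(x,\tau)$. By Carathéodory's theorem, $\partial_CF$ is definable jointly with the parameter of $F$. Hence (O1) gives definable maps $u(\pi,r)$ and $V(\pi,r)$, for $r\in E_\pi$, such that

$$\|u\|=1,\qquad V\in\partial_CF(x+ru),\qquad\|v-Vu\|>\tau L,$$

where $v:=(F(x+ru)-F(x))/r$. Note that $\|v\|\le L$.

Apply (O2) to the coordinates of $u$ and $v$. This gives $N$, independent of $\pi$. Fix $\pi$ and one of the resulting intervals $I$. Differentiating the identity $F(x+ru(r))=F(x)+rv(r)$ and using (O3) for each component, we obtain

$$V(u+ru')=v+rv'\quad\text{for almost every }r\in I.$$

Thus $v-Vu=r(Vu'-v')$, and so

$$\frac{\tau}{r}<\|u'\|+\frac{\|v'\|}{L}.$$

Each coordinate of $u$ and of $v/L$ is monotone on $I$ with values in $[-1,1]$. Integration therefore gives $\tau\ln(b/a)\le2(n+m)$ for all $a<b$ in $I$. This proves exponential type with $q=3(n+m)$.

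Now let $\lambda(\tau)$ be the supremum of $1$ and of all ratios $b/a$ such that $[a,b]\subset E_\pi$ for some $\pi$ with the given $\tau$. The function $\lambda$ is definable and nonincreasing. By the first part, $\lambda(\tau)\le2^{Nq/\tau}<\infty$.

If the structure is polynomially bounded, then $\lambda(\tau)\le\tau^{-q'}$ for some $q'$ and all small $\tau$. By monotonicity, after enlarging $q'$, this holds on $(0,1/2]$. Each of the at most $N$ pieces of $E_\pi$ therefore lies in an interval $[a,\tau^{-q'}a]$. ∎

The next lemma admits smooth data that are not definable.

**LEMMA 2.1.** *Let $\Omega$ be the open ball with centre $x^0$ and radius $R$, and let $F=G\circ c$ on $\Omega$. Suppose that $c$ is continuously differentiable and that, for some $\beta\ge1$ and $\gamma\in(0,1]$,*

$$\|c'(z)\|\le L_1,\qquad\|c'(z)-c'(x)\|\le L_1\beta\,(\|z-x\|/R)^\gamma\qquad(x,z\in\Omega).$$

*Suppose that $G$ has polynomial (respectively exponential) type $(L_2,N,q)$ on the open ball with centre $c(x^0)$ and radius $L_1R$. Then $F$ has polynomial (respectively exponential) type $(L_1L_2,N+1,q')$ on $\Omega$, where $q'=2q+3+(2+\log\beta)/\gamma$.*

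PROOF. Clarke's chain rule [8] gives $\partial_CF(z)\subset\partial_CG(c(z))\,c'(z)$. Let $r\in E(x,\tau)$, and choose $z$ with $\|z-x\|=r$ at which the linearisation error exceeds $\tau L_1L_2r$. Put $s=\|c(z)-c(x)\|\le L_1r$. Then $B(c(x),s)$ lies in the ball on which $G$ has its type, and

$$\tau L_1L_2r<s\,\omega_G(c(x),s)+L_1L_2\beta(r/R)^\gamma r,$$

where the first term is read as zero if $s=0$. One of the two terms exceeds $\tau L_1L_2r/2$.

If the second does, then $R(\tau/(2\beta))^{1/\gamma}<r<R$.

If the first does, then $\omega_G(c(x),s)>\tau L_2/2$, so $s$ is a bad scale of $G$ at level $\tau/2$. Since $\omega_G\le2L_2$, we also have $s/L_1\le r\le4s/(\tau L_1)$.

Hence $E(x,\tau)$ is covered by one interval of ratio $(2\beta/\tau)^{1/\gamma}$ and $N$ intervals of ratio $(4/\tau)\Lambda(\tau/2)$. The stated $q'$ follows from $2\le1/\tau\le2^{1/\tau}$. ∎

**REMARK 1.** The constants can be small. Let $G(u,v)=\min\{u,v\}$, taken componentwise on $\mathbb R^n\times\mathbb R^n$. At distance $s$ from $(u,v)$, the $i$th component of the linearisation error is at most $|u_i-v_i|$, and it vanishes unless $\sqrt2s\ge|u_i-v_i|$. So $G$ has polynomial type $(1,n,1+\log\sqrt{2n})$. For the complementarity system $\min\{x,H(x)\}=0$ with $H'$ Lipschitz, Lemma 2.1 then gives $N=n+1$ and $q=O(\log(2n\beta))$.

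## 3. Algorithm

The trust region radius is proportional to the residual; residual-dependent radii were used for smooth systems in [18]. The algorithm needs no knowledge of the family or of $L$, $N$ and $q$. One *evaluation* means computing, at one point, $F$ together with either an element of $\partial_CF$ or $f$ and $f_x$.

**ALGORITHM 3.1.**

*Step 0.* Choose $x^0$, $\sigma_0>0$ and one of Procedures I and II below. Set $k:=0$.

*Step 1.* Put $\rho_k:=\|F(x^k)\|$ and stop if $\rho_k=0$. Choose $V_0\in\partial_CF(x^k)$ and put

$$\Delta_k:=\sigma_k\rho_k,\qquad P_k(z):=\|z-x^k\|+4\sigma_k\|F(z)\|.$$

*Step 2.* If $V_0$ is square and nonsingular, take the Newton point $x^k-V_0^{-1}F(x^k)$ as a trial point. If in addition $\|V_0^{-1}\|\le\sigma_k$, go to Step 3.

In all other cases put $z_0:=x^k$ and, for $i=0,\dots,n-1$, compute

$$g_i:=\frac{V_i^TF(z_i)}{\|F(z_i)\|},\qquad z_{i+1}:=z_i-\frac{\|F(z_i)\|}{\|w_i\|^2}\,w_i.\tag{3.1}$$

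Here $V_i\in\partial_CF(z_i)$, and $w_i$ is the component of $g_i$ orthogonal to $g_0,\dots,g_{i-1}$. Leave the loop if $F(z_i)=0$ or $w_i=0$. Add all the points $z_i$ obtained to the trial points.

*Step 3.* If some trial point satisfies $P_k(z)\le\Delta_k$, let $x^{k+1}$ be a trial point minimising $P_k$, put $\sigma_{k+1}:=\sigma_k$ and go to Step 5.

*Step 4.* Call the chosen procedure to find $x^{k+1}$ with $\|F(x^{k+1})\|\le\rho_k/8$. Let $\sigma_{k+1}$ be the first of $\sigma_k,2\sigma_k,4\sigma_k,\dots$ that is at least $4\|x^{k+1}-x^k\|/\rho_k$.

*Step 5.* Increase $k$ by one and return to Step 1.

**PROCEDURE I** (for $m=n$, given a smoothing $f$ and $\alpha\in(0,1)$). Put $\varepsilon:=\alpha\rho_k/(16\mu)$, $\varphi:=f(\cdot,\varepsilon)$, $z:=x^k$ and $\Delta:=\sigma_0\rho_k$. Repeat the following two steps until $\|F(z)\|\le\rho_k/8$, and then return $z$.

1. Let $d$ minimise $\|\varphi(z)+\varphi'(z)d\|$ subject to $\|d\|\le\Delta$. Put $\mathrm{pred}:=\|\varphi(z)\|-\|\varphi(z)+\varphi'(z)d\|$.
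2. If $\|\varphi(z)\|-\|\varphi(z+d)\|\ge\mathrm{pred}/2$, replace $z$ by $z+d$ and $\Delta$ by $\min\{2\Delta,\sigma_0\rho_k\}$. Otherwise halve $\Delta$.

**PROCEDURE II.** For $j=0,1,\dots$, evaluate $F$ at the points of the lattice $x^k+2^{-j}\sigma_0\rho_k\mathbb Z^n$ that lie in $B(x^k,2^j\sigma_0\rho_k)$. Return the first point $z$ with $\|F(z)\|\le\rho_k/8$.

**REMARK 2.** The recurrence (3.1) is the PolyakBundle step of [4], applied to $\|F\|$ and written in Gram–Schmidt form. Outside Step 4, an iteration uses at most $n+2$ evaluations. When $\|V_0^{-1}\|\le\sigma_k$ it has a single trial point. We use elements of $\partial_CF$ directly, so Jacobian consistency of $f$ is not required.

Write $d_k:=x^{k+1}-x^k$. Both Step 3 and Step 4 ensure

$$\|d_k\|+4\sigma_{k+1}\rho_{k+1}\le\sigma_{k+1}\rho_k,\qquad\text{and hence}\qquad\rho_{k+1}\le\rho_k/4.\tag{3.2}$$

We shall need a constant $K$ such that

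$$\|d_k\|\le K\rho_k\quad\text{whenever Step 4 is executed}.\tag{3.3}$$

With $K$ we associate

$$\bar\sigma:=\max\{\sigma_0,8K\},\qquad\Omega:=\{x\mid\|x-x^0\|<4\bar\sigma\rho_0\}.\tag{3.4}$$

As long as (3.3) holds, Step 4 and (3.2) give

$$\sigma_k\le\bar\sigma,\qquad\|x^k-x^0\|\le\tfrac43\bar\sigma\rho_0.\tag{3.5}$$

Let $L_0:=\{x\mid\|F(x)\|\le(1+\alpha)\rho_0\}$. We consider three alternative assumptions. The first is that of [17].

**ASSUMPTION A.** The set $L_0$ is bounded, and $f_x(x,\varepsilon)$ is nonsingular for all $x\in L_0$ and $\varepsilon>0$.

**ASSUMPTION B.** There are $\kappa,\nu>0$ such that

$$\|f_x(x,\varepsilon)^{-1}\|\le\kappa,\qquad\|f_x(z,\varepsilon)-f_x(x,\varepsilon)\|\le\frac\nu\varepsilon\|z-x\|$$

whenever $x\in L_0$, $\|z-x\|\le\sigma_0\rho_0$ and $0<\varepsilon\le\rho_0/\mu$. In this case we put $K:=4\kappa$.

**ASSUMPTION C.** Given $L,\kappa>0$, let $J\ge0$ be the least integer with $2^J\ge4\sqrt nL\sigma_0$ and $2^J\sigma_0\ge\kappa+1/(8L)$, and put $K:=2^J\sigma_0$. The map $F$ is $L$-Lipschitz on $\Omega$, and

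$$\operatorname{dist}(x,S)\le\kappa\|F(x)\|\quad\text{for all }x\in\Omega.$$

Assumption B holds, for instance, when $F$ is strongly monotone and Lipschitz and $f$ is its convolution with a smooth compactly supported density. Assumption C holds for every $x^0$ if the Lipschitz property and the error bound are global. If they hold near a solution, it holds for all $x^0$ close enough to that solution.

**PROPOSITION 3.1.** (i) *Under Assumption A, every call of Procedure I terminates.*

(ii) *Under Assumption B, every call of Procedure I terminates within $W$ evaluations, where $W$ depends only on $\alpha,\mu,\kappa,\nu,\sigma_0$. Moreover (3.3) holds.*

(iii) *Under Assumption C, every call of Procedure II terminates within $W:=\sum_{j=0}^J(2\cdot4^j+1)^n$ evaluations, and (3.3) holds.*

PROOF. In Procedure I we have $\mu\varepsilon\le\rho_k/16$, and $\|\varphi(z)\|$ never increases. Hence

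$$\|\varphi(z)\|\le2\rho_k,\qquad\|F(z)\|\le\rho_k+2\mu\varepsilon\le(1+\alpha)\rho_k,\tag{3.6}$$

so $z\in L_0$. Before termination we also have $\|\varphi(z)\|\ge\rho_k/16$.

There are $\kappa,\bar\Delta>0$ such that, for $z\in L_0$ and $\|d\|\le\min\{\bar\Delta,\sigma_0\rho_k\}$,

$$\|\varphi'(z)^{-1}\|\le\kappa,\qquad\|\varphi(z+d)-\varphi(z)-\varphi'(z)d\|\le\frac{\|d\|}{2\kappa}.$$

Under Assumption A this follows from compactness, with constants depending on $k$. Under Assumption B we take the given $\kappa$ and $\bar\Delta=\varepsilon/(\kappa\nu)$.

If the Newton step for $\varphi$ is feasible, it equals $d$, and $\mathrm{pred}=\|\varphi(z)\|\ge\|d\|/\kappa$. Otherwise, shortening it to length $\Delta$ shows that $\mathrm{pred}\ge\Delta/\kappa$. In both cases

$$\mathrm{pred}\ge\|d\|/\kappa,\qquad\mathrm{pred}\ge\min\{\rho_k/16,\Delta/\kappa\}.\tag{3.7}$$

Thus a step is accepted whenever $\Delta\le\bar\Delta$, and $\Delta$ never falls below $\Delta_*:=\min\{\sigma_0\rho_k,\bar\Delta/2\}$.

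By (3.6) and (3.7), at most $\max\{64,4\kappa\rho_k/\Delta_*\}$ steps are accepted, and their total length is at most $4\kappa\rho_k$. The number of rejected steps exceeds the number of accepted steps by at most $\log(\sigma_0\rho_k/\Delta_*)$. This proves (i). It also proves (ii), because there $\Delta_*/\rho_k=\min\{\sigma_0,\alpha/(32\mu\kappa\nu)\}$.

For (iii), assume inductively that (3.3) holds before iteration $k$. By (3.5), $B(x^k,K\rho_k)\subset\Omega$. There is a solution within $\kappa\rho_k$ of $x^k$. The lattice of level $J$ has a point within $\sqrt n\,2^{-J-1}\sigma_0\rho_k\le\rho_k/(8L)$ of this solution. That point lies in $B(x^k,K\rho_k)$ and has residual at most $\rho_k/8$, so the search ends by level $J$. ∎

The last result of this section adapts the rank argument of [4]. It uses linearisation estimates at only one solution, and only on a bounded range of scales.

**LEMMA 3.1.** *Let $\bar x\in S$ satisfy $\|x^k-\bar x\|\le\Delta_k$, and let $L$ bound $\partial_CF$ on $B(\bar x,2\Delta_k)$. Let $0<\theta<\rho_k$, and suppose that*

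$$\omega_F(\bar x,r)\le L\left(\frac{\theta}{4L\Delta_k}\right)^{n+1}\quad\text{for }\frac\theta L\le r\le2\Delta_k.\tag{3.8}$$

*Then some trial point $z$ of iteration $k$ satisfies*

$$\|F(z)\|\le\theta,\qquad\|z-x^k\|\le\|x^k-\bar x\|+\frac{\theta}{2L}.\tag{3.9}$$

PROOF. We have $\theta<\rho_k\le L\|x^k-\bar x\|\le L\Delta_k$. Put $\Gamma:=4L\Delta_k/\theta\ge4$.

If $\|V_0^{-1}\|\le\sigma_k$, then (3.8) shows that the Newton point $z$ satisfies

$$\|z-\bar x\|\le\sigma_k\Delta_kL\Gamma^{-2}=\frac{\theta^2}{16L\rho_k}\le\frac{\theta}{2L},$$

which gives (3.9).

Otherwise the loop (3.1) is run. Let $\Pi_i$ be the orthogonal projector onto the span of $w_0,\dots,w_{i-1}$, with $\Pi_0=0$. Put

$$e_i:=z_i-\bar x,\qquad a_i:=\|\Pi_ie_i\|,\qquad\eta:=\tfrac12\theta\Gamma^{-n},\qquad b_i:=\eta+La_i.$$

Since $e_i-e_0$ lies in the range of $\Pi_i$,

$$\|e_i\|\le\|e_0\|+a_i,\qquad\|z_i-z_0\|\le\|e_0\|+a_i.\tag{3.10}$$

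We have $b_0=\eta$. Suppose that $z_i$ has been generated for some $i\le n$, that $b_i\le\eta\Gamma^i$, and that $\|F(z_i)\|>\theta$. If $i=n$, define $g_n$ and $w_n$ by the rule in Step 2.

Then $b_i\le\theta/2$, so (3.10) gives $\|e_i\|\le2\Delta_k$. Also $\|e_i\|>\theta/L$. By (3.8), $\|F(z_i)-V_ie_i\|\le2\Delta_kL\Gamma^{-n-1}=\eta$. Take the inner product with $F(z_i)/\|F(z_i)\|$ and use $g_i=w_i+\Pi_ig_i$. This yields

$$\big|\,\|F(z_i)\|-\langle w_i,e_i\rangle\big|\le b_i.\tag{3.11}$$

As $\langle w_i,e_i\rangle=\langle w_i,e_0\rangle\le\|w_i\|\Delta_k$, we obtain $\|w_i\|\ge\theta/(2\Delta_k)$. The vectors $w_0,\dots,w_i$ are then nonzero and orthogonal. Hence $i<n$, and $z_{i+1}$ is generated.

By (3.1) and (3.11), $\Pi_ie_{i+1}=\Pi_ie_i$ and $|\langle w_i,e_{i+1}\rangle|\le b_i$. Therefore $a_{i+1}\le a_i+2\Delta_kb_i/\theta$, and

$$b_{i+1}\le(1+\Gamma/2)b_i\le\eta\Gamma^{i+1}.$$

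The induction must end at some $i\le n$ with $\|F(z_i)\|\le\theta$ and $La_i\le b_i\le\theta/2$. Now (3.10) gives (3.9). ∎

## 4. Global and uniform superlinear convergence

We first show that the iterates converge and that their limit lies in all but a bounded number of the trust regions. We then show that each remaining slow iteration produces a bad scale at the limit. Counting these scales gives the main theorem.

If the algorithm stops, we extend $x^k$, $\rho_k$ and $\sigma_k$ as constant sequences. For each iteration actually performed, put

$$t_k:=\begin{cases}1/4&\text{if Step 4 is executed},\\ \rho_{k+1}/\rho_k&\text{otherwise}.\end{cases}$$

Then $\rho_{k+1}\le t_k\rho_k$ and $t_k\le1/4$. For $0<t<1/4$, let

$$M(t):=\#\{k\mid t_k>t\}.$$

Thus $M(t)$ counts the iterations that call the safeguard or fail to reduce the residual by the factor $t$. We call an index $k$ *steady* if $\sigma_{k+i}\le2^{i/3}\sigma_k$ for all $i\ge1$.

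**PROPOSITION 4.1.** *Suppose that the algorithm is well defined and (3.3) holds. Then $x^k$ converges to a solution $x^*$, and $\|x^k-x^*\|\le\frac43\bar\sigma\rho_k$. At most $3\log(\bar\sigma/\sigma_0)$ indices are not steady. For steady $k$,*

$$\sigma_{k+1}=\sigma_k,\qquad\|x^k-x^*\|\le\|d_k\|+2\sigma_k\rho_{k+1}\le\Delta_k.\tag{4.1}$$

PROOF. By (3.2) and (3.5), $\|d_{k+i}\|\le4^{-i}\bar\sigma\rho_k$. This proves the first assertion.

Take the first index $k$ that is not steady, and an $i\ge1$ with $\sigma_{k+i}>2^{i/3}\sigma_k$. Repeat the choice among the indices from $k+i$ onwards, and so on. The resulting intervals $[k,k+i)$ are disjoint and contain every index that is not steady. Since $\sigma_k$ is nondecreasing and bounded by $\bar\sigma$, their total length is at most $3\log(\bar\sigma/\sigma_0)$.

Let $k$ be steady. The ratios $\sigma_{k+i}/\sigma_k$ are integer powers of 2. Hence $\sigma_{k+1}=\sigma_k$ and $\sigma_{k+2+i}\le2^i\sigma_k$ for $i\ge0$. By (3.2),

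$$\|x^{k+1}-x^*\|\le\sum_{i\ge0}\sigma_{k+2+i}\,\rho_{k+1+i}\le2\sigma_k\rho_{k+1}.$$

The triangle inequality and (3.2) now give (4.1). ∎

When $L$ bounds $\partial_CF$ on the ball $\Omega$ of (3.4), we define the condition number

$$\chi:=\bar\sigma\max\{L,1/\sigma_0\}\ge1.$$

**PROPOSITION 4.2.** *In the setting of Proposition 4.1, let $k$ be steady with $t_k>0$. Then there is an $r_k$ such that $B(x^*,r_k)\subset\Omega$ and*

$$\frac{t_k\rho_k}{3L}\le r_k\le\frac{2\chi\rho_k}{L},\qquad\omega_F(x^*,r_k)>L\left(\frac{t_k}{12\chi}\right)^{n+1}.\tag{4.2}$$

PROOF. Since $\|x^*-x^0\|+2\Delta_k\le\frac{10}3\bar\sigma\rho_0$, we have $B(x^*,2\Delta_k)\subset\Omega$. By (4.1), $\rho_k\le L\Delta_k$, so $1\le L\sigma_k\le\chi$.

Put $\theta:=t_k\rho_k/3$. Suppose that no $r_k\in[\theta/L,2\Delta_k]$ satisfies the last inequality of (4.2). Then (3.8) holds with $\bar x=x^*$. By Lemma 3.1 and (4.1), some trial point $z$ satisfies

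$$P_k(z)\le\|x^k-x^*\|+\frac\theta{2L}+4\sigma_k\theta\le\|d_k\|+2\sigma_k\rho_{k+1}+\tfrac32\sigma_kt_k\rho_k.$$

If $x^{k+1}$ was chosen in Step 3, then $t_k\rho_k=\rho_{k+1}>0$. Hence $P_k(z)<P_k(x^{k+1})$, contrary to that choice.

If Step 4 was executed, then $\|d_k\|\le\Delta_k/4$, $\rho_{k+1}\le\rho_k/8$ and $t_k=1/4$. Hence $P_k(z)\le\frac78\Delta_k$, and Step 4 would not have been reached. Both cases are impossible. ∎

We can now recover the conclusions of [17, Theorems 4.1 and 4.2] for Algorithm 3.1. No definability is needed here.

**THEOREM 4.1.** *Let Procedure I be used under Assumption A, and suppose that the algorithm does not stop. Then $F(x^k)\to0$. Suppose further that, at each accumulation point, $F$ is semismooth and all elements of $\partial_CF$ are nonsingular. Then Step 4 is executed finitely often, and $x^k$ converges Q-superlinearly to a solution $x^*$. The convergence is Q-quadratic if $F$ is strongly semismooth at $x^*$.*

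PROOF. The first assertion follows from Proposition 3.1 and (3.2).

At an accumulation point $\bar x$, semismoothness and nonsingularity give $c,r>0$ such that $\|F(z)\|\ge c\|z-\bar x\|$ on $B(\bar x,r)$. The accumulation points are therefore isolated, and by compactness there are finitely many. We may take the same $c$ and $r$ for all of them.

For large $k$, the point $x^k$ lies in one of these balls and $(2/c+\sigma_0)\rho_k\le r$. The steps of Procedure I have length at most $\sigma_0\rho_k$. By (3.6) and induction, its iterates stay within $2\rho_k/c$ of $\bar x$. Thus (3.3) holds for some finite $K$.

By Proposition 4.1, $x^k\to x^*$ and all large $k$ are steady. Since $\omega_F(x^*,r)\to0$, Proposition 4.2 gives $t_k\to0$. So Step 4 is eventually not executed. The convergence is Q-superlinear because $\rho_k/L\le\|x^k-x^*\|\le\frac43\bar\sigma\rho_k$.

In the strongly semismooth case, for large $k$ the Newton point $z$ is a trial point and $\|z-x^*\|=O(\rho_k^2)$. Then

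$$\|d_k\|+4\sigma_k\rho_{k+1}\le P_k(z)\le\|x^k-x^*\|+O(\rho_k^2).$$

With (4.1), this gives $\rho_{k+1}=O(\rho_k^2)$. ∎

We now come to the main result.

**THEOREM 4.2.** *Let Procedure I be used under Assumption B, or Procedure II under Assumption C. Then $x^k$ converges to a solution $x^*$, with $\|x^k-x^*\|\le\frac43\bar\sigma\rho_k$. Let $t,\delta\in(0,1/4)$.*

(i) *If $F$ has polynomial type $(L,N,q)$ on $\Omega$, then*

$$M(t)\le2Nq(n+2)\left(\log\log\frac1t+\log(12\chi)\right),$$

*and $\rho_k\le\delta\rho_0$ is reached within $C\log\log(1/\delta)$ evaluations.*

(ii) *If $F$ has exponential type $(L,N,q)$ on $\Omega$, then*

$$M(t)\le Nq\,(12\chi/t)^{n+1},$$

*and $\rho_k\le\delta\rho_0$ is reached within $C\log(1/\delta)/\log\log(1/\delta)$ evaluations.*

*The constant $C$ depends only on $n$, $N$, $q$, $\chi$ and the number $W$ of Proposition 3.1.*

PROOF. Convergence follows from Propositions 3.1 and 4.1. They also show that at most $3\log\chi$ indices are not steady.

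Let $0<t'<t''\le1/4$ and put $\tau:=(t'/(12\chi))^{n+1}$. For each steady $k$ with $t'<t_k\le t''$, Proposition 4.2 gives $r_k\in E(x^*,\tau)$. Suppose that $k_1<\dots<k_s$, with $s\ge2$, are such indices whose scales lie in the same covering interval. By (4.2),

$$\Lambda(\tau)\ge\frac{r_{k_1}}{r_{k_s}}\ge\frac{\rho_{k_1+1}}{6\chi\rho_{k_s}}\ge\frac{(1/t'')^{s-2}}{6\chi}.$$

The number of steady $k$ with $t'<t_k\le t''$ is therefore at most

$$N\left(2+\frac{\log(6\chi\Lambda(\tau))}{\log(1/t'')}\right).\tag{4.3}$$

In case (i), put $Q:=q(n+1)$ and take $t''=4^{-2^j}$ and $t'=(t'')^2$ for $j=0,1,\dots$. Then (4.3) is at most

$$N(Q+1)\big(2+2^{-j-1}\log(12\chi)\big).$$

At most $\log\log(1/t)$ of the ranges $(t',t'']$ meet $(t,1/4]$. Summing over them and adding the indices that are not steady, we get

$$M(t)\le N(Q+1)\big(2\log\log(1/t)+\log(12\chi)\big)+3\log\chi.$$

Since $3\le Q+1\le q(n+2)$, the stated bound follows.

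In case (ii), take $t'=t$ and $t''=1/4$, and put $X:=(12\chi/t)^{n+1}\ge(48\chi)^2$. Then

$$M(t)\le N\big(2+\tfrac12\log(6\chi)+\tfrac12qX\big)+3\log\chi\le NqX.$$

Finally, let $k(\delta)$ be the first $k$ with $\rho_k\le\delta\rho_0$. The first $k(\delta)$ iterations use at most $(n+2)k(\delta)+WM(1/5)$ evaluations.

Every $j\le k(\delta)-2$ has $t_j>\delta$, so $k(\delta)\le1+M(\delta)$. This completes (i). For (ii) we use

$$k(\delta)\le1+M(t)+\frac{\log(1/\delta)}{\log(1/t)}$$

with $t=\frac15(\log(1/\delta))^{-1/(n+2)}$, and obtain

$$k(\delta)\le1+Nq(60\chi)^{n+1}\big(\log(1/\delta)\big)^{\frac{n+1}{n+2}}+(n+2)\frac{\log(1/\delta)}{\log\log(1/\delta)}.\qquad∎$$

Proposition 2.1 supplies the type hypothesis for definable families, which gives the following result.

**COROLLARY 4.1.** *Fix a definable family, the numbers $\sigma_0$ and $L$, and either Procedure I with the constants $\alpha,\mu,\kappa,\nu$ of Assumption B or Procedure II with the constant $\kappa$ of Assumption C. There is one constant $C$ with the following property.*

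*Let $F$ and $x^0$ satisfy that assumption, let $F$ agree on $\Omega$ with a member of the family, and let $L$ bound $\partial_CF$ on $\Omega$. Then, for $t,\delta\in(0,1/4)$, we have $M(t)\le Ct^{-(n+1)}$, and the residual is reduced by the factor $\delta$ within $C\log(1/\delta)/\log\log(1/\delta)$ evaluations. If the structure is polynomially bounded, these bounds improve to $C\log\log(1/t)$ and $C\log\log(1/\delta)$.*

For semialgebraic $F$, the constant depends only on the fixed numbers above, on $n$ and $m$, and on the number and degrees of the defining polynomials. By Lemma 2.1, the corollary also holds for compositions $G\circ c$ with $G$ in the family and $L_1,L_2,\beta,\gamma$ fixed.

The following examples show the limits of these results. In the first two, $n=m=1$ and $\sigma_0=2$. The Newton point $x^+$ is then the only trial point, and it is accepted because $|x^+-x|+8|F(x^+)|\le2|F(x)|$.

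**EXAMPLE 4.1** (both orders are sharp for the algorithm). Let $x^0>0$ be small. For $F(x)=x+x^2$ we have $x^+=x^2/(1+2x)$, so $k(\delta)$ has exact order $\log\log(1/\delta)$.

An o-minimal structure on the real field that is not polynomially bounded defines the exponential function [12]. It therefore defines $F(x)=x+x/\ln(1/|x|)$ near $0$, with $F(0)=0$. This map is $C^1$ with $F'(0)=1$, so Assumption C holds for small $x^0$. With $s_k:=\ln(1/x^k)$, the Newton step gives

$$s_{k+1}=s_k+\ln(s_k^2+s_k+1).$$

Thus $s_k=O(k\log k)$, and $k(\delta)$ has exact order $\log(1/\delta)/\log\log(1/\delta)$. Hence the $\log\log$ bounds of Corollary 4.1 hold for all families in a structure if and only if that structure is polynomially bounded.

**EXAMPLE 4.2** (strong semismoothness cannot replace the family). Given $j$, choose a piecewise affine $F$ with slopes in $[1/2,2]$ such that $F(0)=0$, and $F(8^{-k})=8^{-k}$ and $F'(8^{-k})=8/7$ for $0\le k\le j$. This map is strongly semismooth, has nonsingular generalised Jacobians and satisfies Assumption C with $L=\kappa=2$. From $x^0=1$ we get $x^k=8^{-k}$ for $k\le j$, so $M(t)\ge j$ for $t<1/8$.

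**EXAMPLE 4.3** (the dependence on $\kappa$ and $n$ is necessary). For $b\ge1$ and $\|a\|\le b$, let

$$F_a(x):=\min\big\{\|x-a\|,\ \max\{1,\|x\|-b\}\big\}.$$

These semialgebraic functions are 1-Lipschitz and satisfy a global error bound with $\kappa=2b+1$. Outside $B(a,1)$ they equal $\max\{1,\|x\|-b\}$, which does not involve $a$. Fewer than $b^n$ unit balls cannot cover $B(0,b)$. So every deterministic method that uses only local information needs, for some $a$, at least $b^n$ evaluations to find a residual below 1.

## 5. Conclusion

Algorithm 3.1 keeps the convergence properties proved in [17] under the hypotheses made there. For definable families with fixed Lipschitz and error bound constants, it also satisfies a superlinear bound that holds from the first iteration and is the same for every member. The bound is doubly logarithmic for all such families exactly when the structure is polynomially bounded.

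The uniform bounds need the quantitative Assumption B or C; we do not claim them under Assumption A alone. For a general family, Proposition 2.1 does not give $N$ or the polynomial exponent $q$ explicitly. Estimating them for further structured classes, as in Remark 1, would make Theorem 4.2 fully explicit for those classes.

## References

[1] A. Alphonse, P. Dvurechensky, I. P. A. Papadopoulos and C. Sirotenko, "LeAP-SSN: a semismooth Newton method with global convergence rates", arXiv:2508.16468 (2025).

[2] A. Alphonse, P. Dvurechensky and C. Sirotenko, "Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates", arXiv:2602.08069 (2026).

[3] J. Bolte, A. Daniilidis and A. Lewis, "Tame functions are semismooth", *Math. Program.* **117** (2009) 5–19.

[4] V. Charisopoulos and D. Davis, "A superlinearly convergent subgradient method for sharp semismooth problems", arXiv:2201.04611 (2022).

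[5] J. Cheeger, "Quantitative differentiation: a general formulation", *Comm. Pure Appl. Math.* **65** (2012) 1641–1670.

[6] X. Chen, S. Du and Y. Zhou, "A smoothing trust region filter algorithm for nonsmooth least squares problems", *Sci. China Math.* **59** (2016) 999–1014.

[7] X. Chen, L. Qi and D. Sun, "Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities", *Math. Comp.* **67** (1998) 519–540.

[8] F. H. Clarke, *Optimization and nonsmooth analysis* (Wiley, New York, 1983).

[9] D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, "Stochastic subgradient method converges on tame functions", *Found. Comput. Math.* **20** (2020) 119–154.

[10] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures", *Duke Math. J.* **84** (1996) 497–540.

[11] F. Facchinei, A. Fischer and M. Herrich, "An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions", *Math. Program.* **146** (2014) 1–36.

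[12] C. Miller, "Exponentiation is hard to avoid", *Proc. Amer. Math. Soc.* **122** (1994) 257–259.

[13] L. Qi and J. Sun, "A nonsmooth version of Newton's method", *Math. Program.* **58** (1993) 353–367.

[14] J. Renegar, "On the computational complexity of approximating solutions for real algebraic formulae", *SIAM J. Comput.* **21** (1992) 1008–1025.

[15] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix", *Math. Program.* **74** (1996) 79–120.

[16] N. Yamashita and M. Fukushima, "On the rate of convergence of the Levenberg–Marquardt method", *Computing Suppl.* **15** (2001) 239–249.

[17] Y. F. Yang, "A new trust region method for nonsmooth equations", *ANZIAM J.* **44** (2003) 595–607.

[18] J.-L. Zhang and Y. Wang, "A new trust region method for nonlinear equations", *Math. Methods Oper. Res.* **58** (2003) 283–298.
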